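# Motif-oriented influence maximization beyond the sandwich ratio: optimal guarantees for independent cascades and for weakly tied motifs under linear thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif-oriented influence maximization (MOIM)* asks for $k$ seed users that activate as many strongly connected groups (motifs) as possible. A motif counts once a threshold number of its members is active. Zhou, Cao, Liao and Mao gave the ratio $\tau(1-1/e-\varepsilon)$, where $\tau$ is the least probability of a spreading tree inside a motif. We improve this ratio for every $\tau<1$.

Let $\pi$ be a given lower bound on the probability that one active member activates its motif from within. The choice $\pi=\tau$ is always valid. Under the linear threshold (LT) model we obtain, up to a factor $1-\varepsilon$, the ratio $\min\{(1-e^{-2})\pi,\ (1-1/e)\frac{2\pi}{1+\pi}\}$. It holds with probability $1-n^{-l}$ and takes expected time $O((k+l)(m+n)\log n/\varepsilon^2)$. Under the independent cascade (IC) model we obtain $\min\{(1-e^{-2})\pi,\ 1-1/e\}$, and we prove that any larger constant is NP-hard for every fixed rational $\pi=\tau$.

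Under LT, suppose that the largest threshold $r$ satisfies $2\le r\le k$ and that $\pi\le100^{1-r}$. A second algorithm then achieves $\frac{2\pi}{1+\pi}$ in expectation, again up to a factor $1-\varepsilon$. Its running time has the same near-linear form for motifs of bounded size. By the recently announced Unique Games Theorem, this ratio is optimal.

## 1 Introduction

In viral marketing, a company gives a product to a few users and relies on them to spread it. Choosing these users is the *influence maximization (IM)* problem [2]. Many purchases are made by groups, and a group buys only when enough of its members are convinced. Zhou et al. [1] formalized this setting as MOIM. Its objective is not submodular, so they optimize the number of motifs with at least one active member and lose a factor $\tau$.

Consider two friends who will attend a concert only together. Each persuades the other with a small probability $\tau$. The surrogate of [1] gives the same score to reaching one friend and to reaching both. It therefore misses a useful fact. Whenever a seed set activates a motif, either one seed does so alone, or at least two seeds reach the motif. In the first case, no factor $\tau$ needs to be lost. In the second, the motif has two chances of being activated from within.

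This paper turns that observation into algorithms and hardness results. Write
$$c_1=1-e^{-1}\approx0.632,\qquad c_2=1-e^{-2}\approx0.865 .$$
Table 1 summarizes the results, omitting $\varepsilon$. One may take $\pi=\tau$ in the column of new ratios, and $r$ is the largest threshold.

| Setting | Ratio in [1] | New ratio | NP-hard above |
|---|---|---|---|
| LT, all instances | $c_1\tau$ | $\min\{c_2\pi,\ \frac{2c_1\pi}{1+\pi}\}$ | $\frac{2\tau}{1-\tau}$, for $\tau<1/3$ |
| LT, $2\le r\le k$ and $\pi\le100^{1-r}$ | $c_1\tau$ | $\frac{2\pi}{1+\pi}$, in expectation | $\frac{2\pi}{1+\pi}$, using [20] |
| IC, all instances | $c_1\tau$ | $\min\{c_2\pi,\ c_1\}$ | $\min\{c_2\tau,\ c_1\}$ |

*Table 1: Approximation ratios for MOIM.*

The first row improves on [1] for every $\tau<1$, and by the factor $1+1/e$ when $\tau\le0.46$. The second improves on it by a factor greater than $3.1$. Its condition on $\pi$ holds for $\pi=\tau$ whenever the edge weights inside motifs are at most $0.01$. The third row determines the approximability of MOIM under IC as a function of $\tau$. The exact LT ratio outside the range of the second row remains open.

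## 2 Related work

*Node-level influence maximization.* Kempe et al. [2] proved the ratio $1-1/e$, which is optimal under IC by Feige's theorem [3]. Reverse reachable sets give near-linear running time [4, 5], and we use the cost-based stopping rule of Borgs et al. [4]. Seddighin [6] and Zhang [7] recently removed the factor $k$ from the node-level running time, keeping the same ratio.

*Group-level influence maximization.* Zhu et al. [9] applied the sandwich method of Lu et al. [8] to groups and obtained data-dependent guarantees. Nguyen et al. [10] related the community-level problem to Densest $k$-Subgraph. Their ratios are data dependent or decay with the size of the instance. Sharma and Banerjee [11] study a profit version of MOIM by sampling and reinforcement learning. The closest result is that of Zhou et al. [1], and we know of no earlier improvement of it.

*Coverage problems.* Several of our tools are standard. Poisson rounding of coverage functions appears in [13], Poisson ratios for concave rewards in [12], and concave closures in [14]. Karimi et al. [15] optimize a concave relaxation from samples and then apply pipage rounding [16]. We follow that outline with multiplicative weights [17]. Our reductions use Feige's partition idea [3] and Khot's smooth games [18]. Averaging over geometric scales appears in the hardness proof for unique coverage [22].

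The new ingredients are the following. (a) We compare the nodes that activate a motif alone with the nodes that merely reach it. (b) We give a rounding analysis that uses the nested structure of LT cascades. (c) We give reductions that control the exact constant in front of $\tau$ or $\pi$.

## 3 Problem definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, $m$ edges and weights $p(u,v)\in(0,1]$.

**Cascade models.** We use the live-edge descriptions from [2]. Under IC, each edge $(u,v)$ is live independently with probability $p(u,v)$. Under LT, $\sum_up(u,v)\le1$, and each node $v$ independently selects at most one live in-edge, choosing $(u,v)$ with probability $p(u,v)$. A node is active if a live path leads to it from the seed set.

**Definition 1 (Motif).** A motif is a node set $g_i$ that induces a strongly connected subgraph. It has a weight $w_i\ge0$ and a threshold $1\le r_i\le|g_i|$. It is activated when at least $r_i$ of its members are active.

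Motifs may overlap. Put $\eta=\sum_iw_i>0$, $r=\max_ir_i$ and $\Delta=\max_i|g_i|$. Let $f(S)$ be the expected weight of the motifs activated by $S$. Let $\bar f(S)$ be the same quantity with all thresholds replaced by 1.

**Problem Definition 1 (MOIM).** Given $k\le n$, find a set $S$ of $k$ nodes that maximizes $f(S)$.

We write $OPT$ and $\overline{OPT}$ for the maxima of $f$ and $\bar f$.

**Definition 2 (Ignition bound).** A member $v\in g_i$ *ignites* $g_i$ if it reaches at least $r_i$ members, itself included, along live edges inside $g_i$. A number $\pi>0$ is an *ignition bound* if every member of every motif ignites that motif with probability at least $\pi$.

The parameter $\tau$ of [1] is the least product of weights over all motifs $g_i$ and all forests of $r_i-1$ edges in $g_i$ directed away from their roots. By strong connectivity, every member is the root of a tree with $r_i-1$ edges. In both models this tree is live with probability equal to its product. Hence $\tau$ is an ignition bound.

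**Samples.** A sample consists of a motif $g_i$, drawn with probability $w_i/\eta$, and an independent live-edge graph. Let $D(v)$ be the set of members of $g_i$ reachable from $v$. Define
$$T=\{v:D(v)\ne\emptyset\},\qquad R=\{v:|D(v)|\ge r_i\},\qquad \phi(S)=\mathbf 1\Big[\Big|\bigcup_{v\in S}D(v)\Big|\ge r_i\Big].$$
Then $f(S)=\eta\,\mathbb E\phi(S)$ and $\bar f(S)=\eta\Pr[S\cap T\ne\emptyset]$.

For a vector $x$, write $x(A)=\sum_{v\in A}x_v$, and let $\mathbf 1_S$ be the indicator vector of $S$. Throughout, $0<\varepsilon<1$ and $l\ge1$. Running times count real arithmetic operations, including exponentials, after linear-time preprocessing of the input.

## 4 Complexity analysis of MOIM

**Theorem 1 (Hardness).** Fix rationals $\tau,\pi\in(0,1)$ and $\varepsilon>0$. It is NP-hard to approximate MOIM within each of the following ratios, provided the ratio is less than 1.

(a) Under IC, $\min\{c_2\tau,c_1\}+\varepsilon$, on instances with parameter $\tau$.

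(b) Under LT, $\frac{2\tau}{1-\tau}+\varepsilon$, on instances with parameter $\tau$ and all thresholds equal to 2.

(c) Under LT, $\frac{2\pi}{1+\pi}+\varepsilon$, on instances with ignition bound $\pi$ and all thresholds equal to 2.

Part (c) uses the Unique Games Theorem [20], a 2026 preprint. Parts (a) and (b) do not.

*Proof.* See Appendix A. The reductions produce instances in which a good solution reaches motifs with two cooperating seeds. In the negative case, every solution wastes almost all opportunities for such cooperation. □

The motif sizes in these instances are constants that depend on the fixed parameters. A randomized polynomial-time algorithm achieving one of these ratios would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 The proposed solution

### 5.1 Lower bounds from single seeds

**Lemma 1 (Comparison).** Let $\chi$ be nondecreasing and concave on $[0,\infty)$, with $\chi(0)=0$. In both models, every fixed $x\ge0$ satisfies
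$$\mathbb E\,\chi(x(R))\ge\pi\,\mathbb E\,\chi(x(T)).$$
Under IC, this also holds conditionally on the motif and on the states of all edges that are not inside it.

*Proof.* Fix the motif $g=\{v_1,v_2,\dots\}$. Let $T_j$ consist of $v_j$ and the nodes outside $g$ that have a live path to $v_j$ meeting $g$ only at its end. Then $T=\bigcup_jT_j$. Let $I_j$ be the event that $v_j$ ignites $g$. On this event, $T_j\subseteq R$. Put
$$X_j=\chi\big(x(T_1\cup\dots\cup T_j)\big)-\chi\big(x(T_1\cup\dots\cup T_{j-1})\big).$$
The function $A\mapsto\chi(x(A))$ is monotone and submodular. So $X_j\ge0$, and $X_j$ can only grow when $T_1,\dots,T_{j-1}$ shrink. Consequently,
$$\chi(x(T))=\sum_jX_j,\qquad \chi(x(R))\ge\sum_j\mathbf 1[I_j]X_j .$$
It suffices to show that $\mathbb E[\mathbf 1[I_j]X_j]\ge\Pr[I_j]\,\mathbb EX_j$.

Under IC, $I_j$ depends only on the edges inside $g$, and $X_j$ depends only on the other edges. This gives both claims for IC.

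Under LT, generate the choice of each member $u$ from three independent objects: an inner candidate edge, an outer candidate edge (possibly none), and a coin. The coin equals 1 with probability $\sum_{v\in g}p(v,u)$. The member uses its inner candidate if the coin is 1, and its outer candidate otherwise.

Condition on everything except the coins of the members other than $v_j$. Raising one of these coins adds a live edge inside $g$ and shrinks the corresponding set $T_{j'}$ to $\{v_{j'}\}$. Thus both $\mathbf 1[I_j]$ and $X_j$ are nondecreasing in the coins. Harris's inequality [23] states that nondecreasing functions of independent bits have nonnegative covariance. Hence
$$\mathbb E[\mathbf 1[I_j]X_j\mid\cdot\,]\ge\Pr[I_j\mid\cdot\,]\;\mathbb E[X_j\mid\cdot\,].$$
The first factor depends only on the inner candidates, because edges into $v_j$ do not affect $I_j$. The second factor does not depend on the inner candidates. The factors are therefore independent, and taking expectations finishes the proof. □

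Taking $\chi(y)=\min\{1,y\}$ and $x=\mathbf 1_S$ recovers the sandwich bound $f\ge\pi\bar f$. Other choices of $\chi$ give more. Define
$$\rho=\min\Big\{c_2\pi,\ \frac{2c_1\pi}{1+\pi}\Big\}\ \text{ under LT},\qquad \rho=\min\{c_2\pi,\ c_1\}\ \text{ under IC}.$$
Let $\alpha=3/4$ if $\pi\le1/4$ and $\alpha=1$ otherwise, and put $\sigma=\alpha+(1-\alpha)/\pi$. For a sample, define a coverage function and its concave Poisson version:
$$\psi(S)=\alpha\mathbf 1[S\cap R\neq\emptyset]+(1-\alpha)\mathbf 1[S\cap T\ne\emptyset],$$
$$\Psi(x)=\alpha\big(1-e^{-x(R)}\big)+(1-\alpha)\big(1-e^{-x(T)}\big).$$
The terms involving $T$ keep the sampling cost independent of $\pi$.

**Lemma 2 (Surrogate bounds).** Every seed set $S$ satisfies

1. $\mathbb E\psi(S)\le\sigma f(S)/\eta$;
2. $\mathbb E\Psi(\mathbf 1_S)\ge c_1\bar f(S)/(4\eta)$;
3. $\mathbb E\Psi(\mathbf 1_S)\ge\sigma\rho f(S)/\eta$.

*Proof.* Let $N=|S\cap R|$ and $M=|S\cap T|$. By Lemma 1,
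$$\pi\Pr[M\ge1]\le\Pr[N\ge1]\le\mathbb E\phi(S).$$
This gives item 1. It also gives item 2, since $\Psi(\mathbf 1_S)\ge c_1\psi(S)$ and $\alpha\pi+1-\alpha\ge1/4$.

For item 3, note first that $\sigma\rho\le c_1$. This is immediate for $\alpha=1$. For $\alpha=3/4$, we have $\sigma\rho\le c_2(1+3\pi)/4\le7c_2/16<c_1$.

*Case 1 (IC).* Condition as in Lemma 1, which fixes $M$. If $M\le1$, then $\phi(S)=N$, so $\Psi(\mathbf 1_S)\ge c_1\phi(S)\ge\sigma\rho\,\phi(S)$. If $M\ge2$, apply Lemma 1 with $\chi(y)=1-e^{-y}$. The conditional mean of $\Psi(\mathbf 1_S)$ is then at least $c_2(\alpha\pi+1-\alpha)=\sigma c_2\pi\ge\sigma\rho$.

*Case 2 (LT).* Put
$$n_1=\Pr[N=1],\qquad n_2=\Pr[N\ge2],\qquad n_0=\Pr[N=0,\ \phi(S)=1].$$
The last event forces $M\ge2$. Lemma 1 with $\chi(y)=\min\{2,y\}$ therefore gives $n_1+2n_2\ge\pi(n_1+2n_2+2n_0)$. So $(n_1,n_2,n_0)$ lies in the cone generated by
$$(1,0,0),\qquad(0,1,0),\qquad(0,\pi,1-\pi),\qquad(2\pi,0,1-\pi).$$
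Also $\mathbb E\Psi(\mathbf 1_S)\ge c_1n_1+c_2n_2+(1-\alpha)c_2n_0$. It remains to check, on each generator, that
$$c_1n_1+c_2n_2+(1-\alpha)c_2n_0\ge\sigma\rho\,(n_1+n_2+n_0).$$

On the first two generators this follows from $\sigma\rho\le c_1$. On the third, the left side equals $\sigma c_2\pi\ge\sigma\rho$. On the fourth with $\alpha=1$, the inequality reads $2c_1\pi\ge\rho(1+\pi)$, which holds by the definition of $\rho$. On the fourth with $\alpha=3/4$, use $\rho\le c_2\pi$. The inequality then reduces to $8c_1\ge c_2(5+3\pi)$, which holds because $8c_1>5.05$ and $5.75c_2<4.98$. □

### 5.2 The algorithm for general instances

Put $\delta=\varepsilon/6$ and $\Lambda=(k+l+3)\ln n$. We write $A\gtrsim B$ to mean $A\ge(1-\delta)B-\Lambda/\delta$.

**Update rule.** Maintain node weights $\omega_v$, initially 1. In round $t$, set $x_t=k\omega/\|\omega\|_1$ and draw a fresh sample. Choose an affine function
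$$\ell_t(x)=b_t+\lambda_t\cdot x,\qquad b_t\ge0,\quad\lambda_t\in[0,1]^V,$$
with $\lambda_t$ supported on the set $T$ of that sample. Then multiply each $\omega_v$ by $1+\delta\lambda_{t,v}$.

**Lemma 3 (Multiplicative weights).** Every $k$-set $S$ satisfies $\sum_t\ell_t(x_t)\gtrsim\sum_t\ell_t(\mathbf 1_S)$.

*Proof.* In round $t$, $\|\omega\|_1$ grows by the factor $1+\delta\lambda_t\cdot x_t/k$. At the end, every node $v$ therefore satisfies
$$\delta(1-\delta)\sum_t\lambda_{t,v}\le\ln\omega_v\le\ln n+\frac\delta k\sum_t\lambda_t\cdot x_t .$$
Sum over $v\in S$, divide by $\delta$, and add the nonnegative terms $b_t$. □

**Parameter estimation.** The *cost* of a sample is $\sum_{v\in T}(1+\mathrm{indeg}(v))$, which is at most $m+n$. Draw pilot samples until their total cost reaches $2000\Lambda(m+n)/\delta^2$. Let $\theta$ be the number drawn.

**Lemma 4 (Number of samples).** Except with probability $\min\{e^{-\Lambda},\delta\}$,
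$$\theta\ge\theta_0:=\frac{1000\,\Lambda\,\eta}{\delta^2\,\overline{OPT}}.$$
The pilot samples, and any $\theta$ fresh samples, have expected total cost $O(\Lambda(m+n)/\delta^2)$.

*Proof.* Since $\Pr[v\in T]=\bar f(\{v\})/\eta$, the mean cost is at most $(m+n)\overline{OPT}/\eta$. Divide the costs by $m+n$. The first $\lfloor\theta_0\rfloor$ normalized costs have total mean at most $\mu=1000\Lambda/\delta^2$. If $\theta<\theta_0$, their sum is at least $2\mu$. By the Chernoff bound, this has probability at most $e^{-\mu/3}\le\min\{e^{-\Lambda},\delta\}$.

The pilot exceeds its cost limit by at most $m+n$. Wald's identity then gives the second claim. □

**Algorithm 1.**

1. Compute $\theta$ from the pilot.
2. Run $\theta$ rounds of the update rule. In round $t$, let $\ell_t$ be the tangent plane at $x_t$ of that sample's function $\Psi_t$.
3. Let $\bar x=\frac1\theta\sum_tx_t$, and draw $\theta$ fresh samples, with functions $\psi'_t$ and $\Psi'_t$.
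4. By pipage rounding, return a $k$-set $\hat S$ with $\sum_t\psi'_t(\hat S)\ge\sum_t\Psi'_t(\bar x)$.

The tangent planes are admissible. Their slopes lie in $[0,1]$, and concavity gives $b_t\ge\Psi_t(0)=0$. The algorithm uses $\pi$ only through the test $\pi\le1/4$.

**Theorem 2 (Approximation ratio).** Given an ignition bound $\pi$, Algorithm 1 returns a set with
$$f(\hat S)\ge(1-\varepsilon)\rho\cdot OPT$$
with probability at least $1-n^{-l}$. Its expected running time is $O((k+l)(m+n)\log n/\varepsilon^2)$ under LT, and $r$ times this under IC.

*Proof.* We use a standard concentration bound. Suppose $Y_1,\dots,Y_\theta\in[0,1]$ have means $m_t$ conditional on the past. Then each of
$$\sum_tY_t\gtrsim\sum_tm_t,\qquad\sum_tm_t\gtrsim\sum_tY_t\tag{1}$$
fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality for the supermartingales $\exp\sum((1-e^{-\delta})m_t-\delta Y_t)$ and $\exp\sum(Y_t\ln(1+\delta)-\delta m_t)$.

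Condition on a value $\theta\ge\theta_0$. Below, $\mathbb E$ averages over one independent sample, with the argument of the function held fixed. Let $S^\circ$ maximize $\mathbb E\Psi(\mathbf 1_S)$ over $k$-sets, and call the maximum $\Psi^*$. Then
$$\begin{aligned}
\theta\,\mathbb E\psi(\hat S)&\gtrsim\sum_t\psi'_t(\hat S)\ \ge\ \sum_t\Psi'_t(\bar x)\ \gtrsim\ \theta\,\mathbb E\Psi(\bar x)\ \ge\ \sum_t\mathbb E\Psi(x_t)\\
&\gtrsim\sum_t\Psi_t(x_t)\ \gtrsim\ \sum_t\Psi_t(\mathbf 1_{S^\circ})\ \gtrsim\ \theta\Psi^* .
\end{aligned}$$
The two ordinary inequalities come from step 4 and from concavity. The fourth $\gtrsim$ is Lemma 3, because $\ell_t\ge\Psi_t$ with equality at $x_t$. The other four come from (1), the first with a union bound over all $k$-sets. Including the pilot, the failure probability is at most $(n^k+4)e^{-\Lambda}\le n^{-l}$.

By Lemma 2(2) and $\theta\ge\theta_0$, we have $5\Lambda/\delta\le\delta\theta\Psi^*$. The chain thus gives $\mathbb E\psi(\hat S)\ge(1-6\delta)\Psi^*$. By Lemma 2(1) and 2(3),
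$$\sigma f(\hat S)\ge\eta\,\mathbb E\psi(\hat S)\ge(1-\varepsilon)\,\sigma\rho\,OPT .$$
The running time follows from Lemma 4 and the implementation in Appendix C. □

**Remark 1.** The time bound in [1] has $\eta$ in place of $n$. We use $n$ because the union bound, here and in their sampling argument, must range over the $k$-subsets of $V$.

### 5.3 An optimal ratio for weakly tied motifs under LT

In this subsection the model is LT, $2\le r\le k$, and $\pi\le100^{1-r}$. Put $\rho^*=2\pi/(1+\pi)$ and $\gamma=1/1000$. For a sample, define
$$\phi^+(S)=\max\{\phi(S),\ \gamma\mathbf 1[S\cap T\ne\emptyset]\}.$$
Let $\mathcal K$ consist of the inclusion-minimal sets $K$ with $\phi(K)=1$, together with the singletons in $T\setminus R$. Each such set has at most $r$ nodes. Consider the linear program
$$\mathrm{LP}(x)=\min\{b+\lambda\cdot x:\ b\ge0,\ \lambda\ge0,\ b+\lambda(K)\ge\phi^+(K)\text{ for all }K\in\mathcal K\}.\tag{2}$$
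Every feasible solution satisfies $b+\lambda(S)\ge\phi^+(S)$ for all $S\subseteq V$.

Under LT, the sets $D(v)$ are *laminar*: any two are disjoint or nested. Indeed, if $D(u)$ and $D(v)$ share a member, then $u$ and $v$ both lie on the unique backward walk from that member. So one of them reaches the other. In particular, there are at most $2\Delta$ distinct nonempty sets $D(v)$.

A set in $\mathcal K$ contains at most one node with a given $D(v)$, and such nodes are interchangeable. We may therefore replace each $\lambda_v$ by the minimum over its class, cap it at 1, and set it to zero outside $T$. The reduced program has at most $2\Delta+1$ variables and $(2\Delta+1)^r$ constraints besides nonnegativity, with a 0/1 matrix. Tardos's algorithm [24] takes a number of arithmetic operations polynomial in the size of the matrix, which here is $\Delta^{O(r)}$.

For $x\ge0$ with $x(V)=k$, let $S_x$ be the set obtained from $k$ independent draws from the distribution $x/k$.

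**Lemma 5 (Rounding).** Under the assumptions of this subsection,
$$\mathbb E\,\phi(S_x)\ge\rho^*\,\mathbb E\,\mathrm{LP}(x),$$
where the expectations are over the sample and the draws.

*Proof.* See Appendix B. □

**Algorithm 2.**

1. Compute $\theta$ from the pilot, with $l=1$.
2. Run $\theta$ rounds of the update rule. In round $t$, let $\ell_t$ be an optimal solution of the reduced program (2) at $x_t$.
3. For a uniformly random round $t$, return $S_{x_t}$, padded to $k$ nodes.

**Theorem 3 (Improved LT ratio).** Suppose $2\le r\le k$ and $\pi\le100^{1-r}$ is an ignition bound. Under LT, the output $\hat S$ of Algorithm 2 satisfies
$$\mathbb Ef(\hat S)\ge(1-\varepsilon)\frac{2\pi}{1+\pi}\,OPT .$$
The expected running time is $\Delta^{O(r)}k(m+n)\log n/\varepsilon^2$.

*Proof.* Let $\Phi^*=\max_{|S|=k}\mathbb E\phi^+(S)$. Then $\Phi^*\ge\max\{OPT,\gamma\overline{OPT}\}/\eta$. Condition on $\theta\ge\theta_0$, so that $\Lambda/\delta\le\delta\theta\Phi^*$.

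The sample in round $t$ is independent of $x_t$. Lemmas 5 and 3 therefore give
$$\frac\theta\eta\,\mathbb Ef(\hat S)\ge\rho^*\,\mathbb E\sum_t\ell_t(x_t)\ge\rho^*\big((1-\delta)\theta\Phi^*-\Lambda/\delta\big)\ge(1-2\delta)\rho^*\theta\Phi^* .$$
The pilot fails with probability at most $\delta$, which proves the ratio.

Computing the sets $D(v)$ takes $O(\Delta)$ times the cost of the sample. Together with the bound for solving (2) and Lemma 4, this gives the running time. □

**Remark 2.** Since $f(\hat S)\le OPT$, one run reaches $(1-2\varepsilon)\rho^*OPT$ with probability at least $\varepsilon\rho^*$. Repeating the algorithm and comparing the outputs by simulation gives a high-probability guarantee, in time polynomial also in $1/\pi$. If $k<r$, one can instead compare all $k$-sets by simulation. Thus, for fixed $r\ge2$ and rational $\pi\le100^{1-r}$, Theorems 1(c) and 3 identify $2\pi/(1+\pi)$ as the approximation threshold for instances with thresholds at most $r$ and ignition bound $\pi$.

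## 6 Conclusion

We improved the ratio $\tau(1-1/e)$ for MOIM for every $\tau<1$, in near-linear time. Under IC, the new ratio is optimal for every fixed rational $\tau$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under LT, we found the optimal ratio in terms of the ignition bound when $\pi\le100^{1-r}$, with optimality resting on the Unique Games Theorem. In terms of $\tau$ itself, and without that theorem, the LT threshold in this range lies between $2\tau/(1+\tau)$ and $2\tau/(1-\tau)$.

The constant 100 was not optimized. We do not know whether the range of Theorem 3 can be made independent of $r$, nor what the exact LT ratio is for larger $\pi$. The algorithms have not been tested experimentally.

## A Proof of Theorem 1

### A.1 Projection games and a collision bound

A *projection game* is a bipartite multigraph with sides $U$ and $W$, in which all vertices of $U$ have the same degree. Each edge $e=(u,w)$ has a map $P_e:\Sigma_U\to\Sigma_W$. A labeling satisfies $e$ if $P_e$ sends the label of $u$ to the label of $w$. The *value* is the largest fraction of edges that a labeling satisfies.

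The game is *$\delta$-smooth* if, for every $u\in U$ and distinct labels $a,a'$, at most a $\delta$ fraction of the edges at $u$ have $P_e(a)=P_e(a')$. For every $\delta>0$, the following hold with alphabets of constant size.

- **Fact A [18, 19].** It is NP-hard to distinguish $\delta$-smooth games of value 1 from those of value at most $\delta$.
- **Fact B [20], with the regularization of [21].** For games whose maps are bijections, it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. Such games are 0-smooth.

Our instances contain a *candidate* node for each element of $U\times\Sigma_U$, and the budget is $k=|U|$. Candidates have no in-edges. For a set $S$ of at most $k$ candidates, put $S_u=\{a:(u,a)\in S\}$.

Fix an integer $J$ and make three independent choices:

- a scale $q$, uniform in $\{2,4,\dots,2^J\}$;
- a vertex $w\in W$, with probability proportional to its degree;
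- given $q$, a uniformly random map $H:\Sigma_W\to\{1,\dots,q\}$.

For an edge $e=(u,w)$, define $B_j(e)=\{(u,a):H(P_e(a))=j\}$. Draw independent uniform edges $e_1=(u_1,w)$ and $e_2=(u_2,w)$ at $w$. Put
$$Z_j=|S\cap B_j(e_1)|+|S\cap B_j(e_2)|,\qquad Z=\sum_jZ_j=|S_{u_1}|+|S_{u_2}|.$$
Each of $u_1,u_2$ is uniform in $U$, so $\mathbb EZ\le2$.

**Lemma 6.** For every $\xi>0$ there are $J$ and $\delta\le\xi$ such that, in every $\delta$-smooth game of value at most $\delta$, every such $S$ satisfies
$$\mathbb E\,|\{j:Z_j\ge2\}|\le\xi .$$

*Proof.* Call $(e_1,e_2)$ *good* if the $Z$ projected labels $P_{e_1}(a)$ for $a\in S_{u_1}$ and $P_{e_2}(a)$ for $a\in S_{u_2}$ are all distinct. For a good pair and a fixed $q$, the expected count over $H$ is at most $\min\{q,Z^2/q\}$. Summing over powers of two gives at most $4Z$. Good pairs therefore contribute at most $8/J$.

Let $M=\delta^{-1/3}$. The event $Z>M$ has probability at most $2/M$. By smoothness, the probability that $Z\le M$ and two labels on the same side collide is at most $M^2\delta$.

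For collisions between the two sides, consider a random labeling. Each $u$ takes a uniform label from $S_u$. Each $w$ picks a uniform incident edge $e_2=(u_2,w)$ and projects an independent uniform label from $S_{u_2}$. Labels are arbitrary when the relevant set is empty. If $Z\le M$ and the two sides collide, then $e_1$ is satisfied with probability at least $M^{-2}$. Since the value is at most $\delta$, this event has probability at most $M^2\delta$.

Thus a pair fails to be good with probability at most $4\delta^{1/3}$. The count is always at most $2^J$, so its mean is at most $8/J+2^{J+2}\delta^{1/3}$. Choose $J$ large and then $\delta$ small. □

### A.2 The reductions

Each motif below consists of fresh nodes and has weight at most 1. It receives edges only from candidates and sends no edges outside itself. We replace it by $\lceil k/\xi\rceil$ copies that share its weight equally. Seeds placed inside motifs then affect a total weight of at most $\xi$. All constructions have polynomial size, because $J$ and the alphabets are constants.

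In the positive case, the seed set consists of the candidates given by the good labeling. We write $j^*$ for the image under $H$ of the label of $w$.

**Part (a).** Start from Fact A. After choosing $q,w,H$, draw $2q$ independent uniform edges $e_{j,c}$ at $w$, for $1\le j\le q$ and $c\in\{0,1\}$. For each outcome, create a motif whose weight is the probability of that outcome.

The motif has a leaf for each $\beta\in\{0,1\}^q$, a hub and a gate. Its threshold is $2^q+1$. Its edges are as follows:

- each leaf points to the hub with weight 1;
- the hub points to the gate with weight $\tau$;
- the gate points to each leaf with weight 1;
- each candidate in $B_j(e_{j,c})$ points, with weight 1, to every leaf with $\beta_j=c$.

The motif is strongly connected, and its parameter is $\tau$. Say that $(j,c)$ is *hit* if $S$ meets $B_j(e_{j,c})$. The candidates directly activate all leaves exactly when both $(j,0)$ and $(j,1)$ are hit for some $j$. If that does not happen, activating the motif requires at least one hit and a live edge from the hub to the gate.

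In the positive case, $(j^*,0)$ and $(j^*,1)$ are hit. All leaves and the hub are then active, so $OPT=1$.

In the negative case, condition on $q,w,H$, and let $z_j$ be the probability that $(j,0)$ is hit. Then $\mathbb E\sum_jz_j\le1$. By Lemma 6, $\mathbb E\sum_jz_j^2\le\xi$, which also bounds the probability that some $j$ is hit on both sides.

Since $0\le\exp(-z)-(1-z)\le z^2/2$ on $[0,1]$, the conditional probability of no hit is
$$\prod_j(1-z_j)^2\ge\exp\Big(-2\sum_jz_j\Big)-\sum_jz_j^2 .$$
By Jensen's inequality, a hit occurs with probability at most $c_2+\xi$. Including seeds inside motifs, $OPT\le c_2\tau+3\xi$.

For the bound $c_1$, recall that maximum coverage is NP-hard to approximate within $c_1+\varepsilon$ [3]. Represent the elements by singleton motifs, and the sets by nodes with edges of weight 1 to their elements. To make the parameter equal to $\tau$, add an isolated two-node motif of weight zero, threshold 2 and edge weights $\tau$.

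**Part (b).** Start again from Fact A. For each outcome $(q,w,H,e_1,e_2)$ and each $j$, create a motif of threshold 2 whose weight is the probability of the outcome.

The motif has one node, called a *port*, for each element of the disjoint union of $B_j(e_1)$ and $B_j(e_2)$. Omit it if there are fewer than two ports. Each port receives an edge of weight $1-\tau$ from its candidate. The ports form a directed cycle with edge weights $\tau$. The LT constraints hold, and the parameter is $\tau$.

In the positive case, motif $j^*$ has two ports fed by seeds. Hence $OPT\ge(1-\tau)^2$.

In the negative case, a motif with $Z_j=0$ is not activated, and one with $Z_j=1$ is activated with probability $\tau(1-\tau)$. Lemma 6 and $\mathbb EZ\le2$ give $OPT\le2\tau(1-\tau)+2\xi$. As $\xi\to0$, the ratio of the two bounds tends to $2\tau/(1-\tau)$.

**Part (c).** Start from Fact B, and use the ports and motif weights of part (b). Because the maps are bijections, the ports form pairs, one pair for each label in $H^{-1}(j)$.

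Join the two ports of each pair in both directions with weight $\pi$. If there are several pairs, add a directed cycle of small weight $\nu$ through the ports from $B_j(e_1)$. Give each edge from a candidate the weight $1-\pi-\nu$. The motif is strongly connected, and $\pi$ is an ignition bound.

In the positive case, both $e_1$ and $e_2$ are satisfied with probability at least $1-2\delta$. Both ports of one pair are then fed by seeds. They both become active with probability at least
$$(1-\pi-\nu)^2+2\pi(1-\pi-\nu)=(1-\nu)^2-\pi^2 .$$
So $OPT\ge(1-2\delta)((1-\nu)^2-\pi^2)$.

In the negative case, a motif with $Z_j=1$ is activated with probability at most $(1-\pi)(\pi+\nu)$. Hence $OPT\le2(1-\pi)(\pi+\nu)+2\xi$. As $\nu,\xi\to0$, the ratio of the two bounds tends to $2\pi/(1+\pi)$. □

## B Proof of Lemma 5

The assumptions give $\rho^*\le2\cdot100^{1-r}\le1/50$. Fix a sample.

By duality, there are numbers $\mu_K\ge0$, for $K\in\mathcal K$, such that
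$$\sum_K\mu_K\le1,\qquad\sum_{K\ni v}\mu_K\le x_v\ \ \text{for all }v,\qquad \mathrm{LP}(x)=\sum_K\mu_K\phi^+(K).$$
Let $q_0,q_1,q_2,q_3$ be the masses of, respectively, singletons in $T\setminus R$, singletons in $R$, pairs, and sets of size at least three. Put
$$q=q_2+q_3,\qquad Q=q+\gamma q_0,\qquad y=x(R),\qquad z=x(T\setminus R).$$
Minimal activating sets with at least two nodes avoid $R$. Therefore
$$\mathrm{LP}(x)=q_1+Q,\qquad Q\le1,\qquad q_1\le\min\{1,y\},\qquad z\ge q_0+2q_2+3q_3 .$$

Consider an auxiliary draw that equals $v$ with probability $\frac1k\sum_{K\ni v,\,|K|\ge2}\mu_K$, and is void with the remaining probability. Let $a$ be the probability that $k$ independent auxiliary draws activate the motif.

Conditionally on $S_x\cap R=\emptyset$, the draws defining $S_x$ are independent, and each takes every value at least as often as an auxiliary draw. Also $\Pr[S_x\cap R=\emptyset]\le\zeta:=e^{-y}$. Hence
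$$\Pr[\phi(S_x)=1]\ge1-\zeta+\zeta a.\tag{3}$$

We will use the inequality
$$\Pr[\mathrm{Bin}(k,ju/k)\ge j]\ge u^j/2\qquad(1\le j\le k,\ 0\le u\le1).\tag{4}$$
To see it, note that $\mathrm{Bin}(k,j/k)$ has median $j$ [25], and retain each success independently with probability $u$.

**Step 1: $a\ge q_2^2/8$.** Take any two pairs $K,K'\in\mathcal K$, possibly equal. We claim that some node of $K$ and some node of $K'$ together activate the motif.

By symmetry, assume that $s\in K$ has the largest set $D(s)$ among the four nodes. By laminarity, the set of each node of $K'$ is contained in $D(s)$ or is disjoint from it. Both cannot be contained in it, since $s\notin R$. Write $K'=\{t,t'\}$ with $D(t)\cap D(s)=\emptyset$. Then
$$|D(s)\cup D(t)|\ge|D(t')|+|D(t)|\ge r_i ,$$
which proves the claim.

An auxiliary draw is, with probability $2q_2/k$, a uniform element of a pair chosen with probability $\mu_K/q_2$. By (4), at least two such draws occur with probability at least $q_2^2/2$. By the claim, the first two activate the motif with probability at least $1/4$.

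**Step 2: $a\ge(q/e)^r$.** Suppose the draws so far reach a set $A$ of members, with deficit $d=r_i-|A|>0$. Drawing $v$ reduces the deficit by $Y=\min\{d,|D(v)\setminus A|\}$. Over the nodes of any activating set, these reductions sum to at least $d$. So $\mathbb EY\ge qd/k$.

Compare this with a coupon collector who has $r$ coupon types, each appearing with probability $q/k$ per trial. This is well defined because $r\le k$. Let $C_j(d)$ be the probability of collecting $d$ specified types in $j$ trials. For $d<r$, symmetry shows that $C_j(d)-C_j(d+1)$ is the probability of collecting types $1,\dots,d$ and missing type $r$. This probability is nonincreasing in $d$. Thus $C_j$ is nonincreasing and convex, and
$$\mathbb E\,C_{j-1}(d-Y)\ge C_{j-1}(d)+\frac{qd}{k}\big(C_{j-1}(d-1)-C_{j-1}(d)\big)=C_j(d).$$
By induction on $j$, the probability of removing a deficit $d$ in $j$ draws is at least $C_j(d)$. Using (4) and $r!\ge2(r/e)^r$,
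$$a\ge C_k(r)\ge\frac{q^r}{2}\cdot\frac{r!}{r^r}\ge(q/e)^r .$$

**Step 3.** Let $\chi(u)=(1-e^{-2u})/2$. We show that
$$\frac a{\rho^*}+\frac{\chi(z)}2\ge Q+\frac{Q^2}{10}.\tag{5}$$
Put $t=q_3+\gamma q_0$. Then $Q=q_2+t$ and $z\ge2q_2+3t$.

*Case 1 ($t\le1/14$).* Step 1 gives $a/\rho^*\ge6.25q_2^2$. Use the monotonicity of $\chi$ and the bound $\chi(u)\ge u-u^2$ at $u=2q_2+3t$. The left side of (5) minus the right side is at least
$$4.15q_2^2-6.2q_2t-4.6t^2+t/2\ \ge\ t/2-7t^2\ \ge\ 0 .$$

*Case 2 ($t>1/14$).* Here $q\ge q_3>0.07$, so $r\ge3$. Also $Q\le q+0.001\le1.02q$, so the right side of (5) is at most $1.13q$. Step 2 gives
$$\frac a{\rho^*}\ge\frac q{2e}\Big(\frac{100q}{e}\Big)^{r-1}\ge\frac{49}{2e^3}\,q>1.2q .$$

**Step 4.** For the fixed sample, define
$$\Gamma=\Pr[\phi(S_x)=1]-\frac{\chi(y)-\pi\chi(y+z)}{1+\pi}.$$
Since $y=x(R)$ and $y+z=x(T)$, Lemma 1 gives $\mathbb E\Gamma\le\mathbb E\phi(S_x)$. It remains to show that $\Gamma\ge\rho^*\mathrm{LP}(x)$.

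Put $\beta=1-\zeta$. We have
$$\chi(y)=\beta-\beta^2/2,\qquad\chi(y+z)=\chi(y)+\zeta^2\chi(z),\qquad\frac{1-\pi}{1+\pi}=1-\rho^*.$$
By (3) and $\zeta\ge\zeta^2$,
$$\frac\Gamma{\rho^*}\ge\frac{\beta^2}{2\rho^*}+\beta-\frac{\beta^2}2+\zeta^2\Big(\frac a{\rho^*}+\frac{\chi(z)}2\Big).$$
Now apply (5), $\zeta^2\ge1-2\beta$, $Q\le1$ and $\rho^*\le1/50$:
$$\frac\Gamma{\rho^*}\ge\beta+24.5\beta^2+Q+\frac{Q^2}{10}-2.2\beta Q\ \ge\ \beta+12\beta^2+Q .$$
The last step uses $2.2\beta Q\le Q^2/10+12.1\beta^2$.

For $y\le1$, we have $y\le e^y-1=\beta+\beta^2/\zeta\le\beta+e\beta^2$. Since $\beta$ increases with $y$, it follows that $\beta+12\beta^2\ge\min\{1,y\}\ge q_1$ for every $y\ge0$. Therefore $\Gamma/\rho^*\ge q_1+Q=\mathrm{LP}(x)$. □

## C Implementation of Algorithm 1

**Generating samples.** An alias table selects the motif. A reverse search from its members finds $T$ and the relevant live edges in time proportional to the sample cost.

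Under LT, each component of the live graph on $T$ is a tree, possibly with a cycle in place of its root. Counting members from the leaves upward finds $R$ in linear time.

Under IC, use the pruning idea of [26]. Search backward from each member in turn, incrementing a counter at every visited node. Skip a node if its counter reached $r_i$ in an earlier search, since every node that reaches it then has a full counter too. Each node is expanded at most $r_i$ times, and $R$ is the set of nodes with full counters.

**Updating weights.** Store $\omega$, its total, and the prefix sums of $1/\|\omega\|_1$ over the rounds. A round changes only the weights in $T$. Whenever $\omega_v$ changes, the prefix sums give its accumulated contribution to $\bar x_v$ in constant time. A round thus takes $O(|T|)$ time, and a final $O(n)$ pass completes $\bar x$.

**Pipage rounding.** The function $\sum_t\psi'_t$ is a weighted coverage function. Let $F$ be its multilinear extension. Start from $x'_v=\min\{1,\bar x_v\}$, and raise coordinates within $[0,1]$ until their sum is $k$. Since $1-x'_v\le e^{-\bar x_v}$, we have $F(x')\ge\sum_t\Psi'_t(\bar x)$.

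The function $F$ is convex in every direction $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$. Given two fractional coordinates, move in this direction to the better endpoint. This does not decrease $F$ and makes at least one of the two coordinates integral. Repeating produces the required $k$-set.

For each sampled set, store the product of its nonzero factors $1-x'_v$ and the number of zero factors. A move then takes time proportional to the number of sampled sets containing $u$ or $v$. Process the nodes in nondecreasing order of that number, pairing each with the one earlier fractional node, if there is one. The total time is linear in $n$ plus the total size of the sampled sets.
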